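# Optimal Amortized Exact Counters from Unbounded Read/Write Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate counters were introduced in the hope that tolerating an error makes counting cheaper. We show that, for amortized step complexity, it does not unless the error is very large. We construct a deterministic, wait-free, linearizable *exact* counter for $n$ processes with $O(\log n)$ amortized step complexity in executions of any length. The best previous bound was $O(\log^2 n)$. Combined with a known lower bound, this shows that the amortized complexity of $k$-multiplicative-accurate counters is $\Theta(\log n)$ for all $1\le k\le n^{1/2-\varepsilon}$, where $\varepsilon>0$ is fixed. The same upper bound holds for unbounded max registers and for store-collect objects. The construction uses infinitely many multi-writer read/write registers of unbounded size, and fixed tables whose existence is proved by the probabilistic method.

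## I. Introduction

A *counter* supports an operation $\mathit{CounterIncrement}$ and an operation $\mathit{CounterRead}$, which returns the number $v$ of earlier increments. In a *$k$-multiplicative-accurate* counter, a read may return any value between $v/k$ and $kv$. Hendler, Khattabi, Milani and Travers [13] asked how much this freedom saves when the counter is built from reads and writes.

They proved that a $k$-multiplicative-accurate counter needs $\Omega(\log(n/k^2))$ amortized steps. Since $O(\log^2 n)$ steps suffice for exact counting [6], a constant error can save at most a logarithmic factor. They left open whether $o(\log^2 n)$ steps are achievable for constant $k$.

We achieve $O(\log n)$ steps with no error at all. The logarithmic gap was therefore not a cost of exactness. Deterministic approximate objects still play a central role, because the exact counter is assembled from them.

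### A. Related Work

Jayanti, Tan and Toueg [17] proved that some operation of any read/write counter takes $\Omega(n)$ steps. Aspnes, Attiya and Censor-Hillel [3] avoided this bound in short executions by arranging max registers in a binary tree. When the counter has value $v$, their increments take $O(\min(\log n\log v,n))$ steps and their reads take $O(\min(\log v,n))$ steps.

Baig, Hendler, Milani and Travers [6] extended this design to executions of any length, with $O(\log^2 n)$ amortized steps. This is the closest earlier result. Both constructions pay for a max register operation at each of $\log n$ levels. The unbounded max register of [6] is analyzed under a restriction on how fast the written values grow.

Attiya and Hendler [5] proved an $\Omega(\log n)$ amortized lower bound for exact counters, which holds even with compare-and-swap. The lower bound of [13] extends it to approximate counters. A logarithmic upper bound was known with stronger primitives, through Jayanti's $f$-arrays [16]. For counters with a bounded number of increments, Johnen, Khattabi, Milani and Welch [18] showed that approximation does reduce the worst-case cost of reads.

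Our registers hold large values, as in the work on cooperative collect. There, $n$ processes with single-writer registers learn each other's values in $O(n^{3/2}\,\mathrm{polylog}\,n)$ total steps [1], later improved to $O(n\log^7 n)$ [9]. With multi-writer registers, the snapshot of Aspnes, Attiya, Censor-Hillel and Ellen [4] takes $O(\log^3 n)$ steps per operation in executions of polynomial length.

Several of our tools are borrowed.

- Renaming by competing for the neighbors of a name in an expander is due to Chlebus and Kowalski [8]. We use it with splitters [19], [21] and with shrinking tables as in [7].
- Fixing random choices that work against all schedules follows Anderson and Woll [2] and [1].
- Using expanders to confine the damage done by missing nodes follows [10].
- The backtracking walk of Section III is modeled on noisy search [11].
- The selection object of Section V is a set-valued relative of adopt-commit [12], and round-robin helping is from [14].

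### B. Our Contribution

*Exact objects.* We give deterministic wait-free implementations of a linearizable counter, a linearizable unbounded max register and a store-collect object. Each has $O(\log n)$ amortized step complexity in every execution (Theorem V.7). They use infinitely many multi-writer registers, each holding up to $O(n)$ integers. The algorithm relies on tables that are not given explicitly, and its constants are large.

*Approximate counters.* In the same model, for every fixed $\varepsilon>0$ and all $1\le k\le n^{1/2-\varepsilon}$, the optimal amortized step complexity of a $k$-multiplicative-accurate counter is $\Theta(\log n)$ (Corollary V.8). In this range, neither approximation nor compare-and-swap gains more than a constant factor.

*Technique.* Section III builds an object with which processes cooperate to read almost all of an array. Section IV uses it to build a *lossy collect*, which may overlook half of the calls made to it but spends only a constant amortized number of steps per level of a tree. Section V removes the loss. A process repeats its call until its update is certain to be counted, and this takes a constant number of repetitions on average.

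## II. Model and Preliminaries

There are $n\ge2$ asynchronous processes, numbered $0,\dots,n-1$, any of which may crash. A *step* is one read or one write of an atomic multi-writer register. Neither the size nor the number of registers is bounded, and local computation is free.

An implementation is *wait-free* if each operation ends after finitely many steps of its process. It is *linearizable* [15] if the complete operations of any execution, together with some pending ones, can be arranged in a legal sequence that respects the order of non-overlapping operations. Its *amortized step complexity* is at most $T$ if every finite execution in which $Q$ operations are invoked has at most $TQ$ steps.

A read of a *max register* returns the largest value written so far, or $0$ if there is none. In a *store-collect* object, a collect returns for each process the value of one of its stores, or its initial value. That store must begin before the collect ends. It must be at least as recent as every store of that process that was completed, or was returned by a completed collect, before the collect began.

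We call increments, writes and stores *updates*, and the other operations *queries*. A *view* is a finite set of updates that contains, with each update, all earlier updates of the same process. A union of views is a view. To represent a view it suffices to keep, for each process, the number of its updates and their largest or latest argument. The symbol $\bot$ differs from every view.

We write $[N]=\{0,\dots,N-1\}$. Logarithms are in base 2.

Marcus, Spielman and Srivastava [20, Theorem 1.1] proved that for all $m\ge2$ and $d\ge3$ there is a $d$-regular bipartite multigraph $G(m,d)$, with $m$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$.

**Lemma II.1.** *Let $Z$ be a set of $zm$ left vertices of $G(m,d)$, and let $\Gamma(Z)$ be its set of neighbors.*

*(a) $|\Gamma(Z)|\ge m\cdot dz/(dz+4)$.*

*(b) If $d=512$ and $z\le1/4$, then at most $|Z|/8$ right vertices have $256$ or more edges to $Z$.*

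*Proof.* Let $e(x)$ count the edges from the right vertex $x$ to $Z$. Then $\sum_x e(x)=d|Z|$, and the singular value bound gives
$$\sum_x(e(x)-dz)^2\le4d|Z|.$$
Hence $\sum_x e(x)^2\le d|Z|(dz+4)$, and (a) follows by Cauchy–Schwarz. In (b), each vertex in question contributes at least $128^2$ to a sum that is at most $2048|Z|$. ∎

The next lemma lets us replace random choices by a fixed table $\omega:[W]\times\mathbb N\to\Omega$, where $\Omega$ is finite. A *constraint* has the form $\omega(a,i)\in Y$, where $Y\subseteq\Omega$ and $|Y|\le2^{-16}|\Omega|$.

**Lemma II.2.** *Suppose that each word of a prefix-free binary code specifies a set of constraints on distinct entries. There is a table $\omega$ such that every word of length $\ell$ whose constraints are all satisfied by $\omega$ specifies at most $\ell/16$ constraints.*

*Proof.* Choose the entries independently and uniformly. A word of length $\ell$ with more than $\ell/16$ constraints is satisfied with probability at most $2^{-\ell-1}$. By Kraft's inequality, these probabilities sum to at most $1/2$. ∎

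We also use the fact that a nonempty set $Y\subseteq[M]$ has a prefix-free encoding of $O(|Y|\log(4M/|Y|))$ bits.

## III. An Approximate Gather Object

A gather object with parameter $h\ge1$ is attached to an array $A$ of $W=2^h$ *inputs*. Each input initially holds the empty view and is written at most once. Calls $\mathit{Gather}(a)$ must carry distinct names $a\in[W]$. A call should return the union of nearly all the inputs, and all calls should cover the same large set of inputs.

### A. The Gather operation

If $h<20$, a call reads all the inputs and returns their union. Assume from now on that $h\ge20$. Let $g$ be the least power of two that is at least $2^{12}h^{2/3}$, and let $m=W/g$. Then $m\ge2$ and $g\log g=O(h)$.

The object is a circuit whose nodes are registers, initially $\bot$. A node is *set* once it has been written. It may be written several times, with different views.

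The lower part of the circuit has *stages* $0,1,2$, each with $m$ nodes. The inputs are divided into $m$ blocks of size $g$, one for each node of stage 0. Consecutive stages are joined by $G(m,g)$, with the lower stage on the left. The procedure $\mathit{Fill}(x)$ takes $O(g)$ steps and depends on the stage of $x$.

- *Stage 0.* Read the block of $x$ and write its union to $x$.
- *Stage 1.* Read the predecessors of $x$. If at most 20 edges lead to nodes found unset, call $\mathit{Fill}$ on those nodes, read all predecessors again, and write their union to $x$.
- *Stage 2.* Read the predecessors of $x$. If all are set, write their union to $x$.

Thus a node of stage 1 or 2 is set only if all its predecessors are.

The upper part has *layers* $0,\dots,D$, where $D=\log m$. Layer $t$ has $w_t=m/2^t$ nodes. Layer 0 is stage 2, and the single node of layer $D$ is called $\mathit{top}$. Layer $t-1$ is joined to layer $t$ by $G(w_{t-1},512)$ with half of its right vertices deleted.

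A node $x$ of layer $t\ge1$ is *ready* if at least 256 of its 512 incoming edges come from set nodes. The procedure $\mathit{Eval}(x)$ reads the predecessors of $x$. If the values read show that $x$ is ready, it reads the predecessors **a second time**, writes the union of the views found to $x$, and *succeeds*. The second reading is what makes all calls cover a common set of inputs.

A caller runs two threads, each consisting of a sequence of *moves*. The nodes sampled in move $i$ of caller $a$ are listed in $\omega_1(a,i)\in[m]^{3\cdot128\cdot16g}$ for the first thread and in $\omega_2(a,i)\in[m]^{2048}$ for the second. In layer $t$, samples are reduced modulo $w_t$. The two tables are fixed in the proof.

```
Algorithm 1: approximate gather, for h ≥ 20

Gather(a):
    loop
        y ← top;  if y ≠ ⊥ then return y
        take one step of Lower(a), then one step of Upper(a)

Lower(a):
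    for i = 1, 2, ...                                   // move i
        for s = 0, 1, 2, perform 128 trials as follows:
            read the trial's 16g sampled nodes of stage s in order;
            at the first node x found unset, call Fill(x) and end the trial

Upper(a):
    t ← 1
    for i = 1, 2, ...                                   // move i
        call Eval on the 2048 sampled nodes of layer t
        if at least 7/8 of the calls succeeded then t ← t+1    // up-move
        else t ← max(t−1, 1)                                   // down-move
```

No up-move from layer $D$ is ever completed, because a caller that writes $\mathit{top}$ returns at its next test. A call is *busy* if its first read of $\mathit{top}$ returns $\bot$. All other calls, including all calls when $h<20$, are *idle*.

### B. Proof

We consider a finite execution with $P$ busy calls. Let $\epsilon_h=96\cdot2^{-24}h^{-4/3}$. Since $\sum_{h\ge1}h^{-4/3}\le4$, we have
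$$\sum_{h\ge1}\epsilon_h\le2^{-15}.\tag{1}$$

#### 1) Accuracy

**Lemma III.1.** *There is a set of at most $\epsilon_hW$ omitted positions with the following property. If $i$ is not omitted and $A[i]$ was written before the first call started, then every returned view contains $A[i]$.*

*Proof.* We may assume that $h\ge20$ and that $\mathit{top}$ is set during the execution.

For a node $x$ that becomes ready, let $C(x)$ consist of its predecessors that are set in the first configuration in which $x$ is ready. Every successful $\mathit{Eval}(x)$ performs its second reading after that configuration. So, for each $y\in C(x)$, every view written to $x$ contains some view written to $y$.

Put $S_D=\{\mathit{top}\}$ and $S_{t-1}=\bigcup_{x\in S_t}C(x)$. If $|S_{t-1}|\le w_{t-1}/4$, then Lemma II.1(b) gives $|S_t|\le w_t/16$. By downward induction, $|S_t|>w_t/4$ for every $t$. In particular, $|S_0|>m/4$.

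Let $Z_1$ be the set of stage-1 nodes with no successor in $S_0$. Then $|\Gamma(Z_1)|<3m/4$, and Lemma II.1(a) gives $|Z_1|<12m/g$.

Let $Z_0$ be the set of stage-0 nodes all of whose successors are in $Z_1$, and let $z=|Z_0|/m$. The same lemma gives
$$\frac{gz}{gz+4}<\frac{12}{g}\le\frac12.$$
Hence $gz<4$, and so $z<96/g^2\le\epsilon_h$.

Omit the blocks of $Z_0$. For any other position $i$, there is a path from the block of $i$, through stage 1 and $S_0$, to $\mathit{top}$, which enters each node $x$ above layer 0 from $C(x)$. If $A[i]$ was written before the first call, then by induction along this path every view written to a node of the path contains $A[i]$. ∎

#### 2) Complexity analysis

Assume $P\ge1$. Let $U_s$ denote the set of unset nodes of stage $s$ in a given configuration. These sets only shrink.

**Lemma III.2.** *The table $\omega_1$ can be chosen so that, in every finite execution, the Lower threads take $O(W+Ph)$ steps while $|U_2|>m/4$.*

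*Proof.* Let $\theta_0=1/g$, $\theta_1=1/(16g)$ and $\theta_2=1/4$. We divide the sequence of configurations into *phases*.

At the first configuration not yet assigned to a phase, let $s$ be the least stage with $|U_s|>\theta_sm$. If there is none, stop. Otherwise, let $U$ be the current value of $U_s$. The phase extends for as long as $|U_s|\ge|U|/2$. There are $O(\log g)$ phases, and they include every configuration with $|U_2|>m/4$.

Fix a phase. Call $x\in U$ *easy* if, at the start of the phase, one of the following holds:

- $s=0$;
- $s=1$ and $x$ has at most 20 edges to $U_0$;
- $s=2$ and $x$ has no edge to $U_1$.

At least three quarters of $U$ is easy. For $s=1$, we have $|U_0|\le m/g$ and $\Gamma(U_0)\subseteq U$. Lemma II.1(a) then bounds the number $g|U_0|$ of edges leaving $U_0$ by $5|U|$. For $s=2$, the number of edges leaving $U_1$ is $g|U_1|\le m/16<|U|/4$.

Let $X$ be the set of easy nodes that are still unset in the last configuration of the phase. Then $|X|\ge|U|/4$.

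A move is *internal* to the phase if the configurations just before and just after it both belong to the phase. In an internal move, no trial for stage $s$ can have a first sample from $U$ that lies in $X$. Indeed, the trial would find all earlier samples set and this sample unset. Its call to $\mathit{Fill}$ would then set that node, contradicting the definition of $X$.

A uniformly random trial has a sample in $U$ with probability at least $1-1/e$, because $|U|>m/(16g)$. So with probability greater than $1/8$, its first sample from $U$ exists and lies in $X$. Since $(7/8)^{128}<2^{-16}$, each internal move yields a constraint satisfied by $\omega_1$. The constraining set is determined by $(s,U,X)$.

Let $T$ be the number of moves that begin in some phase. For each caller and each phase, at most one move begins in the phase without being internal. So there are at least $T-O(P\log g)$ internal moves. We encode their constraints by listing three things.

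1. *The names of the busy callers.* This takes $O(P\log(4W/P))=O(m+P\log g)$ bits.
2. *The triples $(s,U,X)$.* The $j$th phase of a stage, counted from $0$, has $|U|\le m/2^j$. So this takes $O(\sum_j(j+2)m/2^j)=O(m)$ bits.
3. *For each caller, a word describing its moves in order.* The four letters are "internal move", "other move", "next phase" and "end". This takes $2T+O(P\log g)$ bits in total.

This prefix-free code does not depend on $\omega_1$. Choose $\omega_1$ by Lemma II.2. Then
$$T-O(P\log g)\le T/8+O(m+P\log g),$$
so $T=O(m+P\log g)$. Each move takes $O(g)$ steps, and $g\log g=O(h)$. ∎

**Lemma III.3.** *The table $\omega_2$ can be chosen so that, in every finite execution, the Upper threads complete $O(W+Ph)$ moves.*

*Proof.* A layer is *full* if at least three quarters of its nodes are set. For $t\ge1$, define two subsets of layer $t$.

- $F_t$ consists of the nodes that are set in the last configuration in which layer $t$ is not full. Thus $|F_t|<3w_t/4$.
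- $N_t$ consists of the nodes that are not ready in the first configuration in which layer $t-1$ is full. It is empty if there is no such configuration. Lemma II.1(b), applied to the unset nodes of layer $t-1$, gives $|N_t|\le w_t/16$.

Call a completed move from layer $t$ *bad* in either of the following cases.

- It is an up-move that ends while layer $t$ is not full. Then at least $7/8$ of its samples lie in $F_t$.
- It is a down-move that begins when layer $t-1$ is full. Then more than $1/8$ of its samples lie in $N_t$.

By Hoeffding's inequality, uniformly random samples satisfy each of these conditions with probability at most $\exp(-2\cdot2048/16^2)<2^{-16}$. So each bad move yields a constraint satisfied by $\omega_2$.

Let $T$ count the completed moves and $B$ the bad ones. We encode the names of the busy callers in $O(Ph)$ bits, and all the sets $F_t$ and $N_t$ as bit vectors in $O(m)$ bits. We then list the moves of each caller, followed by an end marker. Three bits per move record its direction and whether it is bad. The directions determine the layer of every move, so the encoding determines the constraints. Choosing $\omega_2$ by Lemma II.2 gives
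$$B\le 3T/16+O(m+Ph).$$

Now consider a down-move from layer $t$ that is not bad. It begins while layer $t-1$ is not full.

If $t\ge2$, the caller's most recent up-move from layer $t-1$ was therefore bad. Distinct down-moves correspond to distinct up-moves in this way.

If $t=1$, the move begins while $|U_2|>m/4$. Its first step follows a step of the caller's Lower thread. By Lemma III.2, there are $O(W+Ph)$ such moves.

Hence there are at most $B+O(W+Ph)$ down-moves. Each caller makes at most $D\le h$ more up-moves than down-moves. It follows that
$$T\le2B+O(W+Ph)\le3T/8+O(W+Ph).$$
Thus $T=O(W+Ph)$. ∎

An Upper move takes $O(1)$ steps, each caller has at most one incomplete Upper move, and every third step of a busy call belongs to its Upper thread. We conclude:

**Theorem III.4.** *In every finite execution, the gather object satisfies Lemma III.1 and returns only updates that have already been written to $A$. An idle call takes $O(1)$ steps, and every call that starts after some call has returned is idle. The $P$ busy calls take $O(W+Ph)$ steps in total. In particular, each call returns within $O(Wh)$ of its own steps.*

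## IV. A Lossy Collect Object

A lossy collect with parameter $H\ge1$ has one operation, $\mathit{Sweep}(a,x)$, where $x$ is a view and the names $a\in[2^H]$ of different calls are distinct. We refer to its calls as *sweeps*. A sweep should return a view that contains the arguments of all sweeps completed before it began. Up to half of the sweeps may be exempt from this guarantee.

Throughout this section, $\beta=2^{-14}$.

### A. The Rename operation

We first need an object that halves a name space. It is built from *splitters* [19], [21]. A caller of a splitter writes its name to a register $X$ and then reads a flag. If the flag is raised, it loses. Otherwise it raises the flag, and wins if $X$ still holds its name. At most one caller wins, and a sole caller wins.

A renaming object with parameter $h\ge1$ accepts calls with distinct names in $[N]$, where $N=2^h$. It has tables $1,\dots,h-1$, and table $t$ contains $N/2^{t+1}$ splitters. All these splitters receive distinct numbers in $[N/2]$.

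Each name has a fixed list of 32 splitters in each table. $\mathit{Rename}(a)$ tries the splitters of $a$, table by table, and returns the number of the first one it wins. If it wins none, it *fails*. For $h=1$, every call fails.

**Lemma IV.1.** *The lists can be chosen so that the following holds in every finite execution with $E$ calls, of which $E'$ have failed or are pending. If some call has failed, then $E>\beta N$. The total number of steps is $O(E+hE')$.*

*Proof.* Fix a table $t$. A member of a set $S\subseteq[N]$ is *crowded* if each of its splitters in this table is also listed by another member of $S$. We claim that the lists can be chosen so that every nonempty $S$ with $|S|\le2^{-12}4^{-t}N$ has fewer than $|S|/4$ crowded members.

Choose all list entries independently and uniformly. Let $s=|S|$ and $x=N/s$, so that $x\ge2^{12}4^t$. Fix $j=\lceil s/4\rceil$ members of $S$, and reveal their $32j$ entries after those of the other members. Each entry repeats an earlier one with conditional probability at most
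$$32s\cdot2^{t+1}/N=64\cdot2^t/x\le x^{-1/2}.$$

If all $j$ members are crowded, then every splitter they list occurs at least twice among the entries of $S$. So at least $16j$ of their entries are repeats. This has probability at most $2^{32j}x^{-8j}\le(16/x)^{2s}$.

There are at most $(2ex)^s$ choices of $S$ and the $j$ members. The probability of a violation of size $s$ is therefore at most $(512e/x)^s\le8^{-s}$. These bounds sum to less than 1, which proves the claim.

A caller that is not crowded among the callers reaching a table cannot lose all its splitters there. If $E\le\beta N$, induction shows that at most $4^{1-t}E$ callers reach table $t$, and that at most $4^{1-h}E<1$ fail. The cost in this case is $O(E)$.

If $E>\beta N$, then at most $N/2^{t+1}$ callers win in table $t$, each after $O(t)$ steps. The winners take $O(N)=O(E)$ steps in total. Every other call takes $O(h)$ steps. ∎

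### B. The Sweep operation

The lossy collect is an ordered tree whose root has height $H$. A vertex $u$ of height $h\ge1$ has $1/\beta$ children of height $h-1$, and an array $A_u$ of $2^h$ views, initially empty. Each child $v$ of $u$ has:

- a bit $\mathit{door}_v$, initially open;
- a renaming object with parameter $h$;
- a gather object with parameter $h$, whose inputs are the array $A_u$ **of its parent**.

We write $v^-$ and $v^+$ for the siblings immediately to the left and to the right of $v$.

A sweep first descends the tree. At each vertex it deposits its argument and tries to obtain a name in the first open child. When it fails, it closes that child. It then follows its path from the root a second time, using the gather objects to learn about the sweeps that went to its left.

```
Algorithm 2: lossy collect

Sweep(a, x):
 1   u ← root;  path ← empty list;  y ← ∅
 2   repeat
 3       A_u[a] ← x
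 4       read the doors of u's children from left to right;
         let v be the first child found open
 5       append (v, a) to path
 6       a ← Rename_v(a);  u ← v
 7   until a = fail
 8   door_v ← closed
 9   for each (v, a) in path, in order
10       if door_v = closed then return y ∪ Gather_v(a)
11       if v has a left sibling then y ← y ∪ Gather_{v⁻}(a)
```

### C. Proof

Consider a finite execution with $Q$ sweeps. A sweep *enters* $v$ if it selects $v$ in line 4. Let $E(v)$ be the number of sweeps that enter $v$. If the parent of $v$ has height $h$, let $W(v)=2^h$.

#### 1) Wait-freedom and basic properties

By induction on depth, the sweeps that write to $A_u$ do so under distinct names. By Lemma IV.1,
$$E(v)>\beta W(v)\quad\text{whenever }v\text{ is closed.}\tag{2}$$
Consequently the children of a vertex are never all closed, and line 4 always finds an open child. Siblings are closed from left to right.

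$\mathit{Gather}_v$ is called only after $v$ is closed, and only by sweeps that enter $v$ or $v^+$. These calls carry distinct names, as required.

The descent ends at the latest at a leaf, where renaming always fails. The last vertex of the path is then closed, so the sweep returns in line 10. By Theorem III.4, a sweep takes $O(H2^H)$ steps.

#### 2) Accuracy

Call a sweep *lost* if, for some vertex $u$, it writes to a position of $A_u$ that is omitted by the gather object of a closed child of $u$.

**Lemma IV.2.** *At most $Q/2$ sweeps are lost. If a sweep $\sigma$ is not lost and ends before a complete sweep $\sigma'$ begins, then the result of $\sigma'$ contains the argument of $\sigma$.*

*Proof.* By (2), a closed child $v$ of a vertex of height $h$ accounts for at most $\epsilon_hE(v)/\beta$ lost sweeps. A sweep enters at most one vertex of each height. By (1), the number of lost sweeps is at most $Q\sum_h\epsilon_h/\beta\le Q/2$.

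Let $v_0$ be the root. Let $v_1,\dots,v_\ell$ be the path of $\sigma'$ up to the vertex at which it returns. Take the largest $j\le\ell$ such that $\sigma$ wrote to $A_{v_{j-1}}$.

Suppose $j=\ell$. Then $\sigma$ made this write before $\sigma'$ found $v_\ell$ open in line 4, and hence before any call to $\mathit{Gather}_{v_\ell}$. By Lemma III.1, $\sigma'$ obtains the argument of $\sigma$ in line 10.

Suppose $j<\ell$, and let $v$ be the child of $v_{j-1}$ entered by $\sigma$. The door of $v_j$ was still open after $\sigma$ ended, so $v$ is not to the right of $v_j$. Also $v\ne v_j$, since otherwise $\sigma$ would have closed $v_j$ or written to $A_{v_j}$.

So $v$ is to the left of $v_j$. When $\sigma$ found $v$ open, $v_j^-$ was open as well. Thus $\sigma$ wrote to $A_{v_{j-1}}$ before any call to $\mathit{Gather}_{v_j^-}$, and $\sigma'$ obtains its argument in line 11. ∎

#### 3) Complexity analysis

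A single sweep may make a busy call at every level, and Theorem III.4 charges up to $O(H)$ steps for each. The next lemma removes the resulting second logarithmic factor.

**Lemma IV.3.** *The total number of busy calls is at most $(2+1/\beta)Q$.*

*Proof.* Set aside the first busy call of each sweep and all calls made in line 10. These number at most $2Q$. *Mark* a vertex $v$ if some remaining busy call is made to $\mathit{Gather}_v$. We claim that no marked vertex is a proper descendant of another.

Suppose that $v$ is marked because of the sweep $\sigma$, that $v'$ is marked because of $\sigma'$, and that $v$ is a proper descendant of $v'$.

The sweep $\sigma'$ entered $(v')^+$. Before calling $\mathit{Gather}_{v'}$, it made a busy call in line 11 to some $\mathit{Gather}_z$. The vertex $z^+$ is a proper ancestor of $(v')^+$, and hence of $v'$.

The path of $\sigma$ therefore passes through $z^+$, then $v'$, then $v^+$. Since $\sigma$ reaches $v^+$ in the loop of line 9, it completes a call to $\mathit{Gather}_z$ and afterwards finds $v'$ open in line 10.

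On the other hand, $\sigma'$ found $v'$ closed during its descent, before it called $\mathit{Gather}_z$. So the call of $\sigma'$ to $\mathit{Gather}_z$ started after the call of $\sigma$ had returned. It is therefore idle, a contradiction. This proves the claim.

By the claim, each sweep enters at most one marked vertex. A marked vertex $v$ is closed, so its gather object receives at most $W(v)<E(v)/\beta$ calls. Summing over the marked vertices bounds the remaining busy calls by $Q/\beta$. ∎

**Theorem IV.4.** *Algorithm 2 satisfies Lemma IV.2 and returns only updates from the arguments of sweeps that have already begun. Each sweep takes $O(H2^H)$ steps, and every execution with $Q$ sweeps has $O(QH)$ steps.*

*Proof.* Only the last assertion remains to be shown. Outside the renaming objects and the busy calls, a sweep takes $O(1)$ steps per level.

We have $\sum_vE(v)\le QH$, and each sweep has at most one renaming call that has failed or is pending. By Lemma IV.1, renaming costs $O(QH)$ steps.

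By (2), the sum of $W(v)$ over the closed vertices is at most $QH/\beta$. By Theorem III.4 and Lemma IV.3, the busy calls also cost $O(QH)$ steps. ∎

## V. Unbounded Exact Counter and Max Register

The exact objects proceed in rounds. In each round, processes propose views obtained from a lossy collect, and some of the proposals are selected. Every selected view is contained in all proposals of later rounds. An update ends when it appears in a selected view.

### A. The Propose operation

A *selection object* may be called once by each process. $\mathit{Propose}(x)$ returns a pair of views $(\mathit{lo},\mathit{up})$.

The object is a binary tree of depth $\lceil\log n\rceil$, with a separate leaf for each process. Every internal vertex has registers $R[0]$, $R[1]$ and $F$, initially $\bot$.

```
Algorithm 3: selection

Propose(x):
 1   (lo, up) ← (x, x)
 2   for each internal vertex from the caller's leaf to the root,
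     reached from side s ∈ {0,1}:
 3       R[s] ← (lo, up)
 4       if R[1−s] = ⊥ then F ← s
 5       f ← F
 6       b[0] ← R[0];  b[1] ← R[1]
 7       if f ≠ ⊥ then lo ← b[f].lo
 8       up ← union of b[i].up over all i with b[i] ≠ ⊥
 9   return (lo, up)
```

**Lemma V.1.** *A call takes $O(\log n)$ steps. Every returned $\mathit{lo}$ is the argument of some call, and every returned $\mathit{up}$ is a union of arguments. Every returned $\mathit{lo}$ is contained in every returned $\mathit{up}$.*

*Proof.* The first two assertions follow from the code. We prove the third for the pairs leaving each vertex, by induction from the leaves. By the induction hypothesis, it suffices to show the following: if some caller leaves with a $\mathit{lo}$ from side $s$, then every caller finds $R[s]\ne\bot$ in line 6.

Let $s^*$ be the side whose register is written first. Every caller finds $R[s^*]\ne\bot$, and only $s^*$ can be written to $F$.

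Suppose that a caller leaves with a $\mathit{lo}$ from the other side. It came from that side, and it read $F=\bot$ at a moment when both $R[0]$ and $R[1]$ were written. Every caller that reaches line 6 either found the opposite register written in line 4, or wrote $F$ after that moment. In both cases it finds both registers written in line 6. ∎

### B. The update and query operations

Each round $r\ge1$ has its own selection object and a register $\mathit{Out}[r]$, initially $\bot$. We set $\mathit{Out}[0]=(\emptyset,\emptyset)$. Rounds with the same value of $\lfloor r/(8n)\rfloor$ share a lossy collect with parameter $H=\lceil\log(8n^2)\rceil$.

Process $p$ keeps the view $\mathit{mine}$ of its own updates. It writes to registers $\mathit{Ann}[p]$ and $\mathit{Last}[p]$, initially $\emptyset$ and $0$.

An update adds itself to $\mathit{mine}$ and calls $\mathit{Sync}$. A query calls $\mathit{Sync}$ and obtains a view $V$. A counter read returns $|V|$. A max register read returns the largest argument in $V$, or $0$ if $V$ is empty. A collect returns the latest argument of each process in $V$.

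```
Algorithm 4: code for process p

Sync():
 1   Ann[p] ← mine
 2   repeat
 3       r ← Latest() + 1
 4       Last[p] ← r − 1
 5       x ← Out[r−1].up ∪ Ann[r mod n]
 6       x ← x ∪ Sweep_{⌊r/(8n)⌋}(8np + (r mod 8n), mine)
 7       (lo, up) ← Propose_r(x)
 8       Out[r] ← (lo, up)
 9   until mine ⊆ lo
10   return lo
```

The *frontier* is the largest $r$ with $\mathit{Out}[r]\ne\bot$. The procedure $\mathit{Latest}$ alternates steps of two searches for the frontier and returns the first answer obtained.

- The first search starts from $\ell=\mathit{Last}[p]$. It reads $\mathit{Out}[\ell+1],\mathit{Out}[\ell+2],\mathit{Out}[\ell+4],\dots$ until it finds $\bot$. It then bisects to obtain an index $j$ such that $\mathit{Out}[j]$ is known to be written and $\mathit{Out}[j+1]$ was read as $\bot$. It answers $j$.
- The second search reads all of $\mathit{Last}$ and takes the maximum $j$. It answers $j+1$ if $\mathit{Out}[j+1]\ne\bot$, and $j$ otherwise.

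### C. Proof

An *iteration* is one pass through lines 3–9. A view is *selected in round $r$* if it is returned as $\mathit{lo}$ by a call to $\mathit{Propose}_r$.

#### 1) Wait-freedom and technical lemmas

**Lemma V.2.** *The written entries of $\mathit{Out}$ always form a prefix. A call to $\mathit{Latest}$ takes $O(n)$ steps and returns a value between the frontier at its start and the frontier at its end. In an execution with $I$ iterations, these calls take $O(I\log n)$ steps in total.*

*Proof.* By induction, both searches answer only indices of written entries, and $\mathit{Out}[r]$ is written only after $\mathit{Out}[r-1]$.

The first search sees $\bot$ just above its answer, so its answer is at least the initial frontier. A process sets its entry of $\mathit{Last}$ to $r-1$ before writing $\mathit{Out}[r]$, and, inductively, these entries never decrease. So in the second search the initial frontier is at most $j+1$, and the answer is again at least the initial frontier. The second search takes $O(n)$ steps.

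Fix a process. Let $f_i$ be the frontier at the end of its $i$th call, or at the end of the execution if that call is pending. Put $f_0=f_{-1}=0$. The $i$th call starts from the previous answer, which is at least $f_{i-2}$. It therefore takes $O(\log(2+f_i-f_{i-2}))$ steps.

The frontier never exceeds $I$, so these differences sum to at most $2I$ for each process. By concavity, all the calls together take $O(I\log(2+2n))$ steps. ∎

It follows that the rounds of each process strictly increase. Hence each selection object is called at most once per process, and the names used in each lossy collect are distinct.

**Lemma V.3.** *If $r<r'$, then every view selected in round $r$ is contained in every view selected in round $r'$.*

*Proof.* Every proposal in round $r+1$ contains some $\mathit{up}$ of round $r$. So Lemma V.1 gives the claim for $r'=r+1$. If a view is selected in round $r'$, then some view is selected in each earlier round, and the general case follows by transitivity. ∎

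**Lemma V.4.** *Every operation ends within $O(n^3\log n)$ of its own steps.*

*Proof.* Let $r$ be the first round of an operation of $p$. When $p$ executed line 1, $\mathit{Out}[r]$ was still $\bot$. So every process that proposes in a later round executes line 5 after that announcement.

One of the rounds $r+1,\dots,r+n$ is congruent to $p$ modulo $n$, and all its proposals contain $\mathit{mine}$. By Lemma V.3, so does every view selected in that round or later. The operation thus performs at most $n+1$ iterations, each of $O(n^2\log n)$ steps. ∎

#### 2) Linearizability

**Lemma V.5.** *The counter and the max register are linearizable, and the store-collect object meets its specification.*

*Proof.* For a complete operation $op$, let $\rho(op)$ be its last round. The *key* of a complete query is its last round. The key of an update is the least round in which some selected view contains it. Every complete update $op$ has a key, and this key is at most $\rho(op)$. Discard the operations that have no key, all of which are pending.

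Suppose that $op_1$ ends before $op_2$ begins. We claim that the key of $op_2$ exceeds $\rho(op_1)$.

If $op_2$ is a query, this follows from Lemma V.2. Suppose that $op_2$ is an update. By Lemmas V.1 and V.3, every view selected in a round up to $\rho(op_1)$ is contained in the last $\mathit{up}$ obtained by $op_1$. That view was computed before $op_2$ began, so it does not contain $op_2$. This proves the claim.

Consequently, sorting the operations by key respects their real-time order, however ties are broken. Let $B_r$ be the set of updates with key at most $r$. By Lemma V.3, a query with key $r$ obtains a view $V$ such that
$$B_{r-1}\subseteq V\subseteq B_r.\tag{3}$$

For the counter, order the increments of key $r$ arbitrarily, and place the read after exactly $|V|-|B_{r-1}|$ of them. It is then preceded by $|V|$ increments.

For the max register, order the writes of key $r$ by increasing argument. Place the read just after the last of them that belongs to $V$, or before all of them if none does. The largest argument preceding the read is then the largest argument in $V$.

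Finally, the claim and (3) show that the view of a query contains every update completed before the query began, as well as the view of every query completed by then. It contains only updates that have begun. These are the requirements of store-collect. ∎

#### 3) Complexity analysis

**Lemma V.6.** *A finite execution with $Q$ operations has at most $12Q$ iterations.*

*Proof.* Let $I$ be the number of iterations. All but at most $3Q$ of them are followed by three or more iterations of the same operation. Let $J$ be such an iteration, and let $J'$ and $J''$ be the next two. Let their rounds be $r<r'<r''$. The view selected in $J''$ does not contain $\mathit{mine}$.

That view is the proposal of some process in round $r''$. This process began its sweep after learning that $\mathit{Out}[r''-1]$ was written, and hence after $\mathit{Out}[r']$ was written. But $\mathit{Out}[r']$ was still $\bot$ when $J'$ began. So this sweep began after the sweep of $J$ had ended.

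By Lemma IV.2, either the sweep of $J$ is lost, or rounds $r$ and $r''$ use different lossy collects.

Summing over the lossy collects, the first case applies to at most $I/2$ iterations.

In the second case, $(r,r'']$ contains a multiple of $8n$. No round exceeds $I$, so there are at most $I/(8n)$ relevant multiples. Each accounts for at most two iterations of each process. The second case therefore applies to at most $I/4$ iterations.

Thus $I\le3Q+I/2+I/4$. ∎

By Theorem IV.4 and Lemmas V.1 and V.2, an execution with $I$ iterations has $O(I\log n)$ steps. Together with Lemmas V.4, V.5 and V.6, this gives our main result.

**Theorem V.7.** *For every $n\ge2$, there are deterministic wait-free $n$-process implementations of a linearizable exact counter, a linearizable unbounded max register and a store-collect object, from infinitely many multi-writer read/write registers of unbounded size, with amortized step complexity $O(\log n)$.*

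### D. A tight bound for $k$-multiplicative-accurate counters

Hendler et al. [13, Section III-D] prove the following for $k\le\sqrt{n/2}$. Every solo-terminating $k$-multiplicative-accurate counter built from reads, writes and conditional primitives of constant arity has an execution with $\Omega(n\log(n/k^2))$ steps in which each process increments once and reads once. The bound places no restriction on the size or number of base objects.

Wait-free implementations are solo-terminating, and an exact counter is $k$-multiplicative-accurate for every $k\ge1$. We obtain:

**Corollary V.8.** *Fix $\varepsilon>0$. In the model of Section II, for all $1\le k\le n^{1/2-\varepsilon}$, the optimal amortized step complexity of a deterministic wait-free linearizable $k$-multiplicative-accurate counter is $\Theta(\log n)$. This remains true if compare-and-swap is also available.*

## VI. Discussion

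With registers of unbounded size, exact counting has the same asymptotic amortized cost as counting within any factor up to $n^{1/2-\varepsilon}$. In our construction, approximation affects only the running time. The proofs of linearizability and wait-freedom do not use the bound on the number of lost sweeps.

Three questions remain open. First, our registers hold entire views, whereas the $O(\log^2 n)$ counter of [6] does not need such large values. We do not know whether $O(\log n)$ is achievable with registers that hold a constant number of integers. Second, our bound is amortized. It does not improve the $O(\log^2 n)$ worst-case cost of increments in executions of polynomial length [3]. Third, two views selected in the same round may be incomparable, so the construction does not yield an atomic snapshot with the same amortized complexity.
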